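\documentclass[12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{\bf A short proof of the beta-hypergeometric identity on symmetric matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $a,a',b>(r-1)/2$. Let $X$ and $W$ be independent positive definite
$r\times r$ random matrices, with the beta-hypergeometric distribution
$\mu_{a,a',b}$ and the beta distribution of the second kind
$\beta^{(2)}_{b,a'}$ respectively. If $X=tt^*$ is the Cholesky decomposition
and $e$ is the identity, then $(e+tWt^*)^{-1}$ has distribution $\mu_{a',a,b}$.
We prove this from Euler's integral and the substitution $x\mapsto x^{-1}$,
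without series expansions or integral transforms. The result is the main
theorem of Hassairi, Masmoudi and Regaig, with one necessary correction: they
write a Cholesky quotient in place of the inverse. We also compute the law of
that quotient, which differs from $\mu_{a',a,b}$ whenever $r\geq2$. With the
same correction, an elementary lower bound on a transition density then
characterizes $\mu_{a,a',b}$ as a fixed point and as the law of a random
continued fraction.

\medskip\noindent
{\it Keywords:} Beta-hypergeometric distribution, symmetric matrices,
Euler integral, Doeblin condition, random continued fraction.
\end{abstract}

\section{Introduction}

Take two independent real gamma variables $U$ and $V$ with shapes $p,q>0$ and a
common scale. The laws of $U/(U+V)$ and $U/V$ are the beta distributions
$\beta^{(1)}_{p,q}$ and $\beta^{(2)}_{p,q}$. A classical relation between them
says that $1/(1+W'X)\sim\beta^{(1)}_{a',a}$ when $X\sim\beta^{(1)}_{a,a'}$ and
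$W'\sim\beta^{(2)}_{a+a',a'}$ are independent. Asci, Letac and Piccioni
\cite{ALP} found that the first parameter of $W'$ can be any $b>0$, provided
that $X$ is given the beta-hypergeometric law
\[
\mu_{a,a',b}(dx)=C(a,a',b)\,x^{a-1}(1-x)^{b-1}\,{}_2F_1(a,b;a+a';x)\,
\mathbf 1_{(0,1)}(x)\,dx .
\]
For independent $X>0$, $W\sim\beta^{(2)}_{b,a}$ and $W'\sim\beta^{(2)}_{b,a'}$,
their results read
\begin{align}
X\sim\mu_{a,a',b}\quad&\Longrightarrow\quad \frac1{1+W'X}\sim\mu_{a',a,b},
\label{real1}\\
X\sim\mu_{a,a',b}\quad&\Longleftrightarrow\quad X\sim\frac1{1+\frac{W}{1+W'X}}.
\label{real2}
\end{align}
Letac and Piccioni \cite{LP} extended \eqref{real1} to a real family with five
parameters. They compare Mellin transforms and conclude by Thomae's formula for
${}_3F_2(1)$.

Versions of \eqref{real1} and \eqref{real2} for $r\times r$ matrices, with
$a,a',b>(r-1)/2$, are Theorems 3.1 and 3.2 of Hassairi, Masmoudi and Regaig
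\cite{HMR}. The second is deduced from the first. For the first, they expand
${}_2F_1$ in spherical polynomials, integrate term by term and expand again.
They then exchange the two sums and evaluate the inner one by a Gauss formula
with a vector parameter. We know of no other treatment of the matrix identity.

The proof given here replaces this computation by one exchange of two positive
integrals. When ${}_2F_1$ is written as Euler's integral over $0<s<x$, the
powers of $\det x$ in the density of $X$ and in the transition density cancel.
Matrix inversion turns the remaining integral in $x$ into a beta integral, and
what is left is Euler's integral with $a$ and $a'$ exchanged. A lower bound on
the same transition density then gives the integrability of the density, the
uniqueness in \eqref{real2} and, together with monotonicity, the convergence of
the associated continued fraction.

The ingredients are classical. Euler's integral for a matrix argument is due to
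Herz \cite{Herz}. For $r=1$, Proposition \ref{inv} below is Feynman's formula
for two denominators. Double beta integrals were already used in \cite{ALP} to
derive Thomae's formula, as recounted in \cite[Section 3]{LP}. The uniqueness
argument is Doeblin's (see \cite[Chapter 16]{MT}), and identifying a stationary
law with a limit of backward iterates is Letac's principle \cite{L}. Our matrix
continued fractions are those of Hassairi \cite{H}, who observed that their
convergents alternate. His general convergence criterion is not needed here.

One correction to the statements of \cite{HMR} is unavoidable. For $y=tt^*$,
with $t$ lower triangular, the analogue of $1/y$ used there is the Cholesky
quotient $(t^*t)^{-1}$. This matrix has the same eigenvalues as
$y^{-1}=(tt^*)^{-1}$, but the two maps have different Jacobians when $r\geq2$,
and the proof in \cite{HMR} uses the Jacobian of $y^{-1}$. We prove both
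theorems with $y^{-1}$, for every $r$ and the whole range of parameters. We
also find the exact law of the Cholesky quotient, and show that the statements
as printed fail for every $r\geq2$.

Section 2 fixes the notation and records the densities that we need. Section 3
contains the proof of the identity, then the characterizations, and finally the
discussion of the Cholesky quotient.

\section{Matrix variate beta and beta-hypergeometric distributions}

As in \cite{HMR}, $\Omega$ is the cone of positive definite real symmetric
$r\times r$ matrices and $e$ is the identity. The determinant and the transpose
of a square matrix $g$ are written $\Delta(g)$ and $g^*$. We write $x<y$ if
$y-x\in\Omega$, and $x\leq y$ if $y-x$ is positive semidefinite. Put
\[
D=\{x:\ 0<x<e\},\qquad \rho=\frac{r+1}2 .
\]
From now on, the parameters $a,a',b,p,q$ are real numbers greater than
$(r-1)/2$. If $y=tt^*\in\Omega$, where $t$ is lower triangular with positive
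diagonal, then
\[
\pi(y)(x)=txt^*,\qquad \pi^{-1}(y)(x)=t^{-1}x(t^*)^{-1}.
\]

For invertible $g$, the map $x\mapsto gxg^*$ preserves the order and has
Jacobian $\Delta(gg^*)^{\rho}$. The map $x\mapsto x^{-1}$ reverses the order on
$\Omega$. Its differential is $\xi\mapsto-x^{-1}\xi x^{-1}$, so its Jacobian is
$\Delta(x)^{-2\rho}$.

The matrix beta distributions $\beta^{(1)}_{p,q}$ on $D$ and
$\beta^{(2)}_{p,q}$ on $\Omega$ have the densities
\[
\frac{\Delta(x)^{p-\rho}\Delta(e-x)^{q-\rho}}{B_\Omega(p,q)}
\qquad\text{and}\qquad
\frac{\Delta(x)^{p-\rho}\Delta(e+x)^{-p-q}}{B_\Omega(p,q)},
\]
where $B_\Omega(p,q)=B_\Omega(q,p)$ is the multivariate beta function. For
$v<w$, the substitution $x=v+\pi(w-v)(y)$ gives
\begin{equation}\label{beta}
\int_{v<x<w}\Delta(x-v)^{p-\rho}\Delta(w-x)^{q-\rho}\,dx
=B_\Omega(p,q)\,\Delta(w-v)^{p+q-\rho}.
\end{equation}
The matrix analogue of $1/(1+wx)$ will be
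\[
T(x,w)=\bigl(e+\pi(x)(w)\bigr)^{-1}\in D,\qquad x,w\in\Omega .
\]

\begin{proposition}\label{kernel}
Let $x\in\Omega$ and $W\sim\beta^{(2)}_{b,p}$. The density of $T(x,W)$ at
$z\in D$ is
\begin{equation}\label{k}
k_p(x,z)=\frac{\Delta(u)^{b-\rho}\,\Delta(z)^{-2\rho}}{B_\Omega(p,b)}\;
\frac{\Delta(x)^{p}}{\Delta(x+u)^{p+b}},\qquad\text{where } u=z^{-1}-e .
\end{equation}
\end{proposition}

\begin{proof}
If $u=\pi(x)(w)$ and $z=(e+u)^{-1}$, then $\Delta(w)=\Delta(u)/\Delta(x)$,
$\Delta(e+w)=\Delta(x+u)/\Delta(x)$ and
$dw=\Delta(x)^{-\rho}\Delta(z)^{-2\rho}dz$. Substitute these in the density of
$W$.
\end{proof}

The only fact that we use about the Gauss function of a matrix argument is
Euler's integral (\cite{Herz}, \cite[Theorem 7.4.2]{M}): for $x\in D$,
\[
{}_2F_1(a,b;a+a';x)=\frac1{B_\Omega(a,a')}\int_D
\frac{\Delta(y)^{a-\rho}\Delta(e-y)^{a'-\rho}}{\Delta(e-xy)^{b}}\,dy .
\]
The integral is finite because $\Delta(e-xy)\geq\Delta(e-x)>0$, and it depends
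only on the eigenvalues of $x$.

\begin{definition}[\cite{HMR}]
The beta-hypergeometric distribution is the probability measure
\[
\mu_{a,a',b}(dx)=C(a,a',b)\,\Delta(x)^{a-\rho}\Delta(e-x)^{b-\rho}\,
{}_2F_1(a,b;a+a';x)\,\mathbf 1_D(x)\,dx .
\]
\end{definition}

We do not need the value of the normalizing constant $C(a,a',b)$. Its existence
is reproved in Proposition \ref{doeblin}. By Euler's integral, the density of
$\mu_{a,a',b}$ is proportional to
\begin{align}
h_{a,a'}(x)&=\Delta(x)^{a-\rho}\Delta(e-x)^{b-\rho}\int_D
\frac{\Delta(y)^{a-\rho}\Delta(e-y)^{a'-\rho}}{\Delta(e-xy)^{b}}\,dy
\label{h1}\\
&=\Delta(x)^{-a'}\Delta(e-x)^{b-\rho}\int_{0<s<x}
\frac{\Delta(s)^{a-\rho}\Delta(x-s)^{a'-\rho}}{\Delta(e-s)^{b}}\,ds ,
\label{h2}
\end{align}
where the second line comes from the substitution $s=x^{1/2}yx^{1/2}$.

\section{Characterization results for the beta-hypergeometric distribution}

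We begin with the matrix form of \eqref{real1}.

\begin{theorem}\label{main}
Let $a,a',b>(r-1)/2$. If $X\sim\mu_{a,a',b}$ and $W'\sim\beta^{(2)}_{b,a'}$ are
independent, then
\[
\bigl(e+\pi(X)(W')\bigr)^{-1}\sim\mu_{a',a,b}.
\]
\end{theorem}

The proof uses the form that \eqref{beta} takes after inversion.

\begin{proposition}\label{inv}
For $0<v<w$,
\[
\int_{v<x<w}\frac{\Delta(x-v)^{p-\rho}\Delta(w-x)^{q-\rho}}{\Delta(x)^{p+q}}\,dx
=B_\Omega(p,q)\,\frac{\Delta(w-v)^{p+q-\rho}}{\Delta(v)^{q}\,\Delta(w)^{p}} .
\]
\end{proposition}

\begin{proof}
Put $y=x^{-1}$. Then $x-v=x(v^{-1}-y)v$, $w-x=x(y-w^{-1})w$ and
$dx=\Delta(x)^{2\rho}dy$. The powers of $\Delta(x)$ cancel, and the integral
becomes
\[
\Delta(v)^{p-\rho}\Delta(w)^{q-\rho}\int_{w^{-1}<y<v^{-1}}
\Delta(v^{-1}-y)^{p-\rho}\Delta(y-w^{-1})^{q-\rho}\,dy .
\]
Now use \eqref{beta} and $v^{-1}-w^{-1}=v^{-1}(w-v)w^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
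We show that, for every $z\in D$,
\begin{equation}\label{key}
\int_D h_{a,a'}(x)\,k_{a'}(x,z)\,dx=h_{a',a}(z).
\end{equation}
Let $u=z^{-1}-e$. The factors $\Delta(x)^{-a'}$ in \eqref{h2} and
$\Delta(x)^{a'}$ in \eqref{k} cancel. By Tonelli's theorem, the left side of
\eqref{key} is
\[
\frac{\Delta(u)^{b-\rho}\Delta(z)^{-2\rho}}{B_\Omega(a',b)}
\int_D\frac{\Delta(s)^{a-\rho}}{\Delta(e-s)^{b}}
\left(\int_{s<x<e}
\frac{\Delta(x-s)^{a'-\rho}\Delta(e-x)^{b-\rho}}{\Delta(x+u)^{a'+b}}\,dx\right)ds .
\]
After translation by $u$, the inner integral is that of Proposition \ref{inv},
with $(p,q)=(a',b)$, $v=s+u$ and $w=e+u=z^{-1}$. The whole expression therefore
equals
\[
\Delta(u)^{b-\rho}\Delta(z)^{a'-2\rho}
\int_D\frac{\Delta(s)^{a-\rho}\Delta(e-s)^{a'-\rho}}{\Delta(s+u)^{b}}\,ds .
\]
Put $y=e-s$. Since $\Delta(u)=\Delta(e-z)/\Delta(z)$ and
$\Delta(s+u)=\Delta(e-zy)/\Delta(z)$, we obtain
\[
\Delta(z)^{a'-\rho}\Delta(e-z)^{b-\rho}
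\int_D\frac{\Delta(y)^{a'-\rho}\Delta(e-y)^{a-\rho}}{\Delta(e-zy)^{b}}\,dy ,
\]
which is $h_{a',a}(z)$ by \eqref{h1}. This proves \eqref{key}.

Integrating \eqref{key} in $z$ shows that $h_{a,a'}$ and $h_{a',a}$ have the
same total mass. Dividing \eqref{key} by this mass gives the theorem.
\end{proof}

The equality of the masses is the symmetry $C(a,a',b)=C(a',a,b)$ noted in
\cite{HMR}. The proof did not use that the factor $t$ of $x=tt^*$ is
triangular, so the theorem also holds with $X^{1/2}W'X^{1/2}$ in place of
$\pi(X)(W')$.

To pass from the identity to the characterizations, let
$W\sim\beta^{(2)}_{b,a}$ and $W'\sim\beta^{(2)}_{b,a'}$ be independent. The
density of $T(T(x,W'),W)$ is
\[
P(x,z)=\int_D k_{a'}(x,y)\,k_a(y,z)\,dy .
\]
We regard $P$ as a Markov kernel, and we set
$\varepsilon=E\bigl(\Delta(e+W')^{-a}\bigr)\in(0,1)$.

\begin{proposition}\label{doeblin}
The function $h_{a,a'}$ is integrable on $D$. Moreover, for every probability
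measure $\lambda$ on $\{0<x\leq e\}$,
\begin{equation}\label{tv}
\sup_A\,\bigl|\lambda P^n(A)-\mu_{a,a',b}(A)\bigr|\leq(1-\varepsilon)^n .
\end{equation}
\end{proposition}

\begin{proof}
For $y\in D$ we have $\Delta(y+u)\leq\Delta(e+u)$, so \eqref{k} gives
$k_a(y,z)\geq\Delta(y)^a\,k_a(e,z)$. If $0<x=tt^*\leq e$, then $t^*t\leq e$, and
for $w\in\Omega$,
\[
\Delta(e+twt^*)=\Delta(e+w^{1/2}t^*t\,w^{1/2})\leq\Delta(e+w).
\]
Consequently
\begin{equation}\label{minor}
P(x,z)\geq E\bigl(\Delta(T(x,W'))^a\bigr)\,k_a(e,z)\geq\varepsilon\,k_a(e,z).
\end{equation}
The proof of \eqref{key} did not assume integrability. Applying \eqref{key}
twice, we get for any $z\in D$
\[
\infty>h_{a,a'}(z)=\int_Dh_{a,a'}(x)P(x,z)\,dx
\geq\varepsilon\,k_a(e,z)\int_Dh_{a,a'}(x)\,dx .
\]
Thus $h_{a,a'}$ is integrable and $\mu_{a,a',b}P=\mu_{a,a',b}$. By
\eqref{minor}, $P(x,\cdot)=\varepsilon k_a(e,\cdot)+(1-\varepsilon)Q(x,\cdot)$
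for a Markov kernel $Q$ on $\{0<x\leq e\}$. Hence
\[
\lambda P^n-\mu_{a,a',b}=(1-\varepsilon)^n(\lambda Q^n-\mu_{a,a',b}Q^n),
\]
which gives \eqref{tv}.
\end{proof}

The next theorem contains the matrix form of \eqref{real2}. In its third part,
a fraction with numerator $x$ and denominator $y$ stands for $\pi(x)(y^{-1})$,
as in \cite{H}.

\begin{theorem}\label{char}
Let $a,a',b>(r-1)/2$. Let $W\sim\beta^{(2)}_{b,a}$, $W'\sim\beta^{(2)}_{b,a'}$
and $X$ be independent, where $X$ takes its values in $\Omega$.
\begin{enumerate}
\item $X\sim T(T(X,W'),W)$ if and only if $X\sim\mu_{a,a',b}$.
\item $X\sim T(X,W)$ if and only if $X\sim\mu_{a,a,b}$.
\item If $W_n\sim\beta^{(2)}_{b,a}$ and $W_n'\sim\beta^{(2)}_{b,a'}$, $n\geq1$,
are all independent, then the continued fraction
\[
\cfrac{e}{e+\cfrac{W_1}{e+\cfrac{W_1'}{e+\cfrac{W_2}{e+\cdots}}}}
\]
converges almost surely, and its limit has distribution $\mu_{a,a',b}$.
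\end{enumerate}
\end{theorem}

\begin{proof}
1) The equation says that the law $\lambda$ of $X$ satisfies
$\lambda P=\lambda$. We have seen that $\mu_{a,a',b}$ is a solution. Any
solution is carried by $D$, so it equals $\mu_{a,a',b}$ by \eqref{tv}.

2) By Theorem \ref{main}, $\mu_{a,a,b}$ is a solution. Any solution also solves
the equation of part 1 with $a'=a$.

3) Write $(A_1,A_2,A_3,\dots)=(W_1,W_1',W_2,\dots)$ and $G_n(x)=T(A_n,x)$. The
convergents are $R_n=G_1\circ\dots\circ G_n(e)$. Each $G_n$ maps $\Omega$ into
$D$ and reverses the order. So for $m>n$ we have $R_m\leq R_n$ if $n$ is even,
and $R_m\geq R_n$ if $n$ is odd. Thus
\[
R_1\leq R_3\leq\dots\leq R_4\leq R_2 ,
\]
and the odd and even convergents have limits $R^-\leq R^+$.

To find their laws we use a standard fact (compare \cite[Appendix A]{ABO}).
Call a random matrix invariant if its law is unchanged by orthogonal
conjugation. If $A$ and $Y$ are independent and invariant in $\Omega$, then
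$\pi(Y)(A)$ and $\pi(A)(Y)$ are invariant and have the same law. Indeed, for
invertible $g$ the law of $gAg^*$ depends only on $gg^*$. Hence $\pi(Y)(A)$ has
the law of the invariant matrix $Y^{1/2}AY^{1/2}$, and likewise $\pi(A)(Y)$ has
the law of $A^{1/2}YA^{1/2}$. These two matrices have the same eigenvalues, and
an invariant law is determined by the law of the eigenvalues.

It follows that $T(A,Y)$ is invariant and has the law of $T(Y,A)$. Since $e$
and the $A_j$ are invariant, we may apply this to $G_n,G_{n-1},\dots,G_1$ in
turn. We find that $R_{2n}\sim\delta_eP^n$ and $R_{2n+1}\sim\lambda P^n$, where
$\lambda$ is the law of $R_1$. By \eqref{tv}, both $R^-$ and $R^+$ have law
$\mu_{a,a',b}$. The nonnegative variable $\operatorname{tr}(R^+-R^-)$ then has
mean zero, so $R^+=R^-$ almost surely.
\end{proof}

It remains to see what happens when the inverse is replaced by the Cholesky
quotient, as in \cite{HMR}. Nothing above depends on this discussion. Let
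$\Delta_i(z)$ be the leading principal minor of order $i$ of $z$, with
$\Delta_0=1$.

\begin{proposition}\label{chol}
Under the hypotheses of Theorem \ref{main}, the matrix
$\pi^{-1}(e+\pi(X)(W'))(e)$ has distribution
\begin{equation}\label{twist}
\frac{\Delta(z)^{(r-1)/2}}{\Delta_1(z)\cdots\Delta_{r-1}(z)}\;\mu_{a',a,b}(dz).
\end{equation}
Its eigenvalues are distributed as under $\mu_{a',a,b}$, but its law equals
$\mu_{a',a,b}$ only for $r=1$.
\end{proposition}

\begin{proof}
Let $f$ be the density of $\mu_{a',a,b}$ on $\Omega$. By Theorem \ref{main},
$e+\pi(X)(W')$ has density $f(y^{-1})\Delta(y)^{-2\rho}$. Write $y=tt^*$ and
$s=t^{-1}$, so that $z=\pi^{-1}(y)(e)=ss^*$. The map $y\mapsto z$ is an
involution of $\Omega$. The matrices $z$ and $y^{-1}=s^*s$ have the same
eigenvalues. This proves the assertion on eigenvalues and shows that
$f(y^{-1})=f(z)$.

The Jacobian of the Cholesky decomposition \cite[Theorem 2.1.9]{M} gives
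\[
dy=c_r\prod_i t_{ii}^{\,r+1-i}\,dt,\qquad dz=c_r\prod_i s_{ii}^{\,r+1-i}\,ds,
\]
with a constant $c_r$. The differential of $s\mapsto t$ is $\xi\mapsto-t\xi t$.
On lower triangular matrices its eigenvalues are $-t_{ii}t_{jj}$, $i\geq j$, so
$dt=\prod_i t_{ii}^{\,r+1}ds$. Since $t_{ii}=1/s_{ii}$,
\[
\Delta(y)^{-2\rho}\,dy=\prod_i s_{ii}^{\,2i-r-1}\,dz .
\]
As $s_{ii}^2=\Delta_i(z)/\Delta_{i-1}(z)$, this product is the factor in
\eqref{twist}. For $r\geq2$ the factor is continuous and not constant on $D$,
while $f>0$ on $D$.
\end{proof}

Factors of this kind were found by Olkin and Rubin \cite{OR} for triangular
quotients of Wishart matrices.

\begin{remark}
For $r\geq2$, all three parts of Theorem \ref{char} also fail when every
division is performed by $\pi^{-1}$, as in \cite[Theorem 3.2]{HMR}. For part 2
this is Proposition \ref{chol}.

For parts 1 and 3, put $c=a-(r-1)/2$, so that $0<c<a$. The $(1,1)$ entries of
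matrices with laws $\beta^{(1)}_{a,b}$ and $\beta^{(2)}_{b,a}$ have the real
laws $\beta^{(1)}_{a,b}$ and $\beta^{(2)}_{b,c}$ respectively
\cite[Section 5.3]{GN}. The maps $\pi(y)$ and $\pi^{-1}(y)$ multiply and divide
the $(1,1)$ entry by $y_{11}$. So if $X$ solves the equation written with
$\pi^{-1}$, or is a limit of the fraction written with $\pi^{-1}$, then
$1/X_{11}$ is stochastically larger than $W_{11}/(1+W'_{11})$. Hence
$E(X_{11}^{-c})=\infty$. On the other hand, the proof of Theorem \ref{char}
realizes $X\sim\mu_{a,a',b}$ with $X\geq R_1=(e+W_1)^{-1}\sim\beta^{(1)}_{a,b}$,
and for this law $E(X_{11}^{-c})<\infty$.
\end{remark}

\end{document}
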